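# The VC Dimension of k-fold Symmetric Differences and Votes of Semialgebraic Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every semialgebraic concept class, the VC dimension of k-fold symmetric differences, measured on points that avoid boundaries, is shown to be $O(1)$, $\Theta(k)$, or $\Theta(k\log k)$. The same holds for weighted votes and for majority votes of concepts and their complements. It holds for the ordinary VC dimension when the defining inequalities have free thresholds. The logarithm is absent exactly when every concept is, almost everywhere, a bounded signed sum of decision stumps on finitely many fixed features (modulo 2 for symmetric differences). The proof rests on a structure theorem: a semialgebraic class either contains copies of the halfplanes or is equivalent, up to bounded signed sums and null sets, to the orthants of some dimension.

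*Keywords:* VC dimension, concept classes, symmetric differences, majority votes, semialgebraic sets, range counting

## 1 Semialgebraic Classes and VC Dimension

Our concepts are subsets of $\mathbb{R}^m$, which we identify with their indicator functions. We write $[P]$ for 1 if the statement $P$ holds and for 0 otherwise.

A set is **semialgebraic** if it is defined by a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. A **semialgebraic class** is a family $\mathcal{C}=\{c_\theta \mid \theta\in\Theta\}$ for which $\Theta\subseteq\mathbb{R}^p$ and $\{(x,\theta)\mid \theta\in\Theta,\ x\in c_\theta\}$ are semialgebraic. Halfspaces, balls, boxes, decision trees of a fixed size, and ReLU classifiers of a fixed architecture are examples. Every such class has finite VC dimension [9, Chapter 5].

A class $\mathcal{H}$ **shatters** a finite set $Y$ if each $Z\subseteq Y$ equals $h\cap Y$ for some $h\in\mathcal{H}$. It does so **robustly** if $h$ can always be chosen with no point of $Y$ on its boundary. The largest size of a shattered set is the **VC dimension** $\mathrm{VC}(\mathcal{H})$. The largest size of a robustly shattered set is the **robust VC dimension** $\mathrm{rVC}(\mathcal{H})\le\mathrm{VC}(\mathcal{H})$.

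Call $\mathcal{C}$ **perturbable** if, for each $c\in\mathcal{C}$ and each finite $Y$, some $c'\in\mathcal{C}$ agrees with $c$ on $Y$ and has no point of $Y$ on its boundary. The two dimensions then coincide for all of the combinations of $\mathcal{C}$ defined below. A class is perturbable whenever it has **free thresholds**: it is given by a Boolean formula in tests $F_i(x,\theta)>b_i$, where each $F_i$ is continuous in $x$ and the $b_i$ are independent real parameters. Indeed, one obtains $c'$ by raising each $b_i$ slightly.

## 2 k-fold Symmetric Differences and Votes

We consider three ways to combine at most $k$ concepts.

- $\mathcal{C}^k_\oplus$ consists of their **symmetric differences**.
- $\mathcal{C}^k_{\mathrm{maj}}$ consists of the strict **majority votes** of at most $k$ voters, each a concept or the complement of a concept.
- $\mathcal{C}^k_{\mathrm{vote}}\supseteq\mathcal{C}^k_{\mathrm{maj}}$ consists of the **weighted votes** $\{x\mid \sum_{i\le k} w_ic_i(x)>w_0\}$ with real weights.

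If $\mathcal{C}$ has VC dimension $d$, the counting arguments of Blumer *et al.* [4] and of Baum and Haussler [2] bound all three dimensions by $O(dk\log k)$. Eisenstat and Angluin [12] built a random class that needs the logarithm for unions, and they observed that it also needs it for symmetric differences. For unions, later examples include a class with $d=2$ [11] and halfspaces in four or more dimensions [8]. Maass [13] and Sakurai [18] found the logarithm in threshold networks. For fixed $k$, the VC dimension of $k$-fold symmetric differences has been related to the size of the class [6, 10].

The superlinear lower bounds above concern particular classes. They leave open which classes need the logarithm, and whether a natural class can need only part of it. We answer both questions for semialgebraic classes and the three combinations above.

A **stump** on a feature $f:\mathbb{R}^m\to\mathbb{R}$ is a function $[f(x)<\tau]$ with $\tau\in\mathbb{R}$. Let $\Lambda$ be $\mathbb{Z}$ or $\mathbb{Z}_2$. We say that $\mathcal{C}$ has **order at most $r$ over $\Lambda$** if there are an integer $L\geq 1$, semialgebraic sets $A_1,\dots,A_L$, and semialgebraic features $f_1,\dots,f_L$ with the following property. Every concept is almost everywhere equal, in $\Lambda$, to a signed sum of at most $L$ **terms**, where a term is the product of some $A_j$ with at most $r$ stumps on the listed features. The **order** is the least such $r$, or $\infty$ if there is none.

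Order 0 means that there are finitely many concepts up to null sets. Order at most 1 means that concepts are bounded signed sums of stumps: the factor $A$ can be absorbed by using the feature equal to $f/(1+|f|)$ on $A$ and to 2 elsewhere.

**Theorem 1.** *Let $\mathcal{C}$ be a semialgebraic class. Let $\mathcal{H}_k$ be $\mathcal{C}^k_\oplus$ with $\Lambda=\mathbb{Z}_2$, or let it be $\mathcal{C}^k_{\mathrm{maj}}$ or $\mathcal{C}^k_{\mathrm{vote}}$ with $\Lambda=\mathbb{Z}$.*

1. *If $\mathcal{C}$ has order 0 over $\Lambda$, then $\mathrm{rVC}(\mathcal{H}_k)=O(1)$.*
2. *If $\mathcal{C}$ has order 1 over $\Lambda$, then $\lfloor k/2\rfloor\le\mathrm{rVC}(\mathcal{H}_k)=O(k)$.*
3. *Otherwise, for $k\ge16$,*
$$\frac{k}{32}\log\frac{k}{16}\le\mathrm{rVC}(\mathcal{H}_k)\le\mathrm{VC}(\mathcal{H}_k)=O(k\log k).$$

*The constants in the upper bounds depend on $\mathcal{C}$. If $\mathcal{C}$ is perturbable, then $\mathrm{rVC}$ may be replaced by $\mathrm{VC}$ throughout.*

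The lower bound in case 3 does not depend on $\mathcal{C}$. A class that falls below it for even one value of $k$ therefore has robust dimension $O(k)$.

Axis-parallel stumps in $\mathbb{R}^m$ belong to case 2. Halfplanes, discs, rectangles, and decision trees of depth two in the plane belong to case 3. The ring matters: the concepts $[x_1<\tau_1]\oplus[x_2<\tau_2]$ belong to case 2 for symmetric differences and to case 3 for votes.

## 3 Preliminaries

Logarithms have base 2, and inequalities between vectors are coordinatewise. By Sauer's lemma, a class of VC dimension at most $w$ has at most $\sum_{i\le w}\binom ni\le(en/w)^w$ restrictions to $n\ge w$ points.

A function or manifold is **Nash** if it is semialgebraic and analytic. The inverse and implicit function theorems hold for Nash functions. A Nash function $f$ on a ball satisfies $F(x,f(x))=0$ for some irreducible real polynomial $F$. We also use the following standard facts [5, 9].

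- **(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- **(S2)** Given finitely many semialgebraic sets and functions on $\mathbb{R}^n$, there is a partition into finitely many **cells** such that each set is a union of cells and each function is Nash on each cell. Cells are built one coordinate at a time, as graphs of Nash functions over cells or as possibly unbounded bands between such graphs. A cell is a connected Nash submanifold, it is semialgebraically homeomorphic to some $\mathbb{R}^j$, and its fibres over initial coordinates are connected.
- **(S3)** A semialgebraic subset of $\mathbb{R}^n$ is null if and only if it has no interior, if and only if its dimension is less than $n$. For nonempty semialgebraic $S$, the set $\overline S\setminus S$ has smaller dimension than $S$. The critical values of a Nash map from a Nash manifold to $\mathbb{R}^n$ form a null set.
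- **(S4)** A connected open set stays connected when a closed semialgebraic set of codimension at least 2 is removed.

Fact (S3) has a consequence that we use repeatedly.

- **(S5)** Let $K$ be a semialgebraic function on an open subset of $\mathbb{R}^n$ with finitely many values, and let $H$ be a Nash hypersurface in that subset. Near every point of $H$ outside a semialgebraic set of dimension at most $n-2$, the function $K$ is constant on each side of $H$.

To see this, let $S$ be the null set on which $K$ is not locally constant. The points of $H$ in the closure of $S\setminus H$ form a set of dimension at most $n-2$. Near any other point of $H$, we have $S\subseteq H$.

## 4 Three Properties of a Class

Fix $\Lambda$. The proof of Theorem 1 turns on the following properties.

1. $\mathcal{C}$ has order at most $r$.

2. $\mathcal{C}$ **simulates $r$-orthants**. That is, for every $M$ there are points $x_a$ for $a\in\{1,\dots,M\}^r$, concepts $c_b$ for $b\in\{0,\dots,M\}^r$, and a nonzero $\lambda\in\Lambda$, such that no $x_a$ is on the boundary of any $c_b$ and
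$$\sum_{\epsilon\in\{0,1\}^r}(-1)^{\epsilon_1+\dots+\epsilon_r}\,c_{(\epsilon_1b_1,\dots,\epsilon_rb_r)}(x_a)=\lambda\,[a\le b]\qquad\text{for all }a,b\in\{1,\dots,M\}^r.\tag{1}$$

3. $\mathcal{C}$ **contains the halfplanes**. That is, given finitely many points $y\in\mathbb{R}^2$ and finitely many nonvertical lines $l$ that miss them, there are points $x_y$ and concepts $c_l$ such that $x_y\in c_l$ exactly when $y$ is below $l$, and no $x_y$ is on the boundary of any $c_l$.

Property 1 expresses concepts through orthants in feature space, and Property 2 expresses orthants through concepts. Sections 5 and 6 show that halfplanes are the only obstacle to having both with the same $r$.

**Theorem 2.** *Let $\mathcal{C}$ be a semialgebraic class over $\mathbb{R}^m$ that does not contain the halfplanes. Over either ring $\Lambda$, the order of $\mathcal{C}$ is at most $m$, and for every $r\ge0$, either $\mathcal{C}$ has order at most $r$ or it simulates $(r+1)$-orthants.*

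The next four lemmas translate the three properties into bounds on dimension. The first uses the exponential stretching of Pach and Tardos [15].

**Lemma 3.** *A class that contains the halfplanes simulates 1-orthants and 2-orthants.*

*Proof.* Take the points $(3^{a_1},3^{a_2})$ and the halfplanes $y_1/3^{b_1}+y_2/3^{b_2}<5/2$. The left side is at most 2 if $a\le b$ and at least 3 otherwise. We obtain $c_b(x_a)=[a\le b]$, which vanishes when a coordinate of $b$ is 0. This gives (1) for $r=2$. Fixing $a_2=b_2=1$ gives it for $r=1$. □

The recursion in the next lemma is that of a butterfly network. Closely related dyadic configurations appear in lower bounds for ε-nets [15] and data structures [16], and in the theory of binary nets [3].

**Lemma 4.** *Let $M=2^\ell$. There is a set $Y\subseteq\{1,\dots,M\}^2$ of $\ell2^{\ell-1}$ points such that every $Z\subseteq Y$ is equal on $Y$ to a signed sum of $2M$ functions $a\mapsto[a\le b]$ with $b\in\{1,\dots,M\}^2$.*

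*Proof.* For a permutation $\pi$ of $\{1,\dots,M\}$, let $N_\pi(a):=\sum_i[a\le(i,\pi(i))]$. We find $Y$ and $\gamma:Y\to\mathbb{Z}$ such that every $Z\subseteq Y$ has a permutation with $N_\pi(a)=\gamma(a)+[a\in Z]$ on $Y$. Subtracting the equation for $Z=\emptyset$ then proves the lemma.

For $\ell=0$, take $Y=\emptyset$. To pass from $M$ to $2M$, take permutations $\pi_1,\pi_2$ of $\{1,\dots,M\}$ and bits $e_1,\dots,e_M$, and put
$$\pi(i):=2\pi_1(i)-e_{\pi_1(i)},\qquad \pi(M+i):=2\pi_2(i)-1+e_{\pi_2(i)}.$$
This is a permutation of $\{1,\dots,2M\}$. For $a\in Y$ and $1\le j\le M$,
$$\begin{aligned}
N_\pi(a_1,2a_2-1)&=N_{\pi_1}(a)+M-a_2+1,\\
N_\pi(M+a_1,2a_2-1)&=N_{\pi_2}(a),\\
N_\pi(M+1,2j)&=M-j+e_j.
\end{aligned}$$
The points on the left are distinct, and there are $2|Y|+M=(\ell+1)2^\ell$ of them. They form the new set. Its three groups are controlled independently by $\pi_1$, $\pi_2$, and the bits. □

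**Lemma 5.** *If $\mathcal{C}$ simulates 1-orthants, then $\mathrm{rVC}(\mathcal{H}_k)\ge\lfloor k/2\rfloor$. If it simulates 2-orthants and $k\geq16$, then $\mathrm{rVC}(\mathcal{H}_k)\ge(k/32)\log(k/16)$.*

*Proof.* For the first claim, let $Y:=\{1,\dots,M\}$ with $M:=\lfloor k/2\rfloor$. Every $Z\subseteq Y$ is a signed sum of at most $M$ functions $[a\le b]$, by telescoping. For the second, take $Y$ from Lemma 4 with $\ell:=\lfloor\log(k/8)\rfloor$. Then $8M\le k$ and $|Y|\ge(k/32)\log(k/16)$.

In both cases, substituting (1) gives
$$\lambda[a\in Z]=\sum_{i=1}^jc_i(x_a)-\sum_{i=1}^jc_i'(x_a)\qquad(a\in Y),$$
where $2j\le k$ and no $x_a$ is on the boundary of any of these concepts. Over $\mathbb{Z}_2$, their symmetric difference selects $Z$. Over $\mathbb{Z}$, we may assume $\lambda>0$ by exchanging the two sums. Let the $c_i$ and the complements of the $c_i'$ vote. The point $x_a$ receives $j+\lambda[a\in Z]$ of the $2j$ votes, so the strict majority selects $Z$. □

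**Lemma 6.** *If $\mathcal{C}$ has order 0, then $\mathrm{rVC}(\mathcal{H}_k)=O(1)$. If it has order at most 1, then $\mathrm{rVC}(\mathcal{H}_k)=O(k)$.*

*Proof.* Suppose that $n$ points are robustly shattered. Only finitely many concepts are involved. We can therefore move the points slightly so that they remain shattered and avoid the null sets on which the representations of those concepts fail.

For order 0, points with the same memberships in $A_1,\dots,A_L$ cannot be separated, so $n\le2^L$.

For order 1, the terms have at most $L^2(n+1)\le2L^2n$ restrictions to the points. Put $w:=Lk+1$ and assume $n\ge w$. Each labeling is either the sum modulo 2 of a set of at most $Lk$ terms, or a threshold of a linear combination of such a set. For a fixed set of terms, these thresholds have VC dimension at most $w$. Hence
$$2^n\le(2eL^2n/w)^w(en/w)^w.$$
Thus $n/w\le\log(2e^2L^2)+2\log(n/w)$, which bounds $n/w$ in terms of $L$. □

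These lemmas also justify the examples after Theorem 1. Each of the four planar classes listed in case 3 realizes all quadrants on a suitable grid. For $[x_1<\tau_1]\oplus[x_2<\tau_2]$, equation (1) holds over $\mathbb{Z}$ with $r=2$ and $\lambda=-2$.

## 5 Walls and Jumps

To prove Theorem 2, we examine the hypersurfaces in $(x,\theta)$-space across which membership changes. We shall see that such a hypersurface either yields halfplanes or has the form $f(x)=g(\theta)$. In the second case, the jump across it is a function of the same kind in fewer variables, with the common value of $f$ and $g$ as a shared parameter. We therefore allow shared parameters from the start.

A **kernel** is a function $K(t,x,\theta)$ from $\mathbb{R}^q\times\mathbb{R}^m\times\mathbb{R}^p$ to $\Lambda$ with finitely many values and semialgebraic level sets. Any of $q,m,p$ may be 0. The **wall** $W(K)$ is the set of points having no neighborhood on which $K$ is almost everywhere constant. It is closed, semialgebraic, and null.

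A set is **pure** if it lies in $\{(t,x)\in E\}\cup\{(t,\theta)\in E'\}$ for some null semialgebraic sets $E\subseteq\mathbb{R}^{q+m}$ and $E'\subseteq\mathbb{R}^{q+p}$. By (S3), we may take $E$ and $E'$ closed. A set is **negligible** if it lies in the union of a pure set and a semialgebraic set of codimension at least 2.

A **comparison** is a kernel $h=[f(t,x)<g(t,\theta)]$ with $f$ and $g$ real-valued and semialgebraic. A kernel has **degree at most $r$** if it is almost everywhere a finite sum of products
$$a(t,x)\,b(t,\theta)\,h_1\cdots h_j\qquad(0\le j\le r),\tag{2}$$
where $a$ and $b$ are kernels and the $h_i$ are comparisons. Degree at most $-1$ means zero almost everywhere. The coefficients $a$ and $b$ are locally constant outside a pure set.

**Lemma 7.** *A kernel whose wall is negligible has degree at most 0.*

*Proof.* Partition $\mathbb{R}^{q+m}$ and $\mathbb{R}^{q+p}$ into cells compatible with $E$ and $E'$, taking the $t$-coordinates first. For each pair of open cells $A$ and $B$, partition the intersection of their projections to $\mathbb{R}^q$ into cells. For each open cell $T$ so obtained, the set
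$$\{(t,x,\theta)\mid t\in T,\ (t,x)\in A,\ (t,\theta)\in B\}$$
is an open cell, hence connected. It meets the wall in codimension at least 2, so the kernel is almost everywhere constant on it by (S4). These sets are disjoint and cover all but a null set, and their indicators have the form $a(t,x)b(t,\theta)$. □

A **crossing** of $h=[f<g]$ is a point near which $f$ and $g$ are Nash and at which $f=g$, $\nabla_xf\ne0$, and $\nabla_\theta g\ne0$. Every crossing belongs to $W(h)$.

**Lemma 8.** *Let $[f<g]$ be a comparison. At every point $z$ outside a pure set, $f$ and $g$ are Nash near $z$, and either $z$ is a crossing or $\operatorname{sign}(f-g)$ is constant near $z$.*

*Proof.* Partition $\mathbb{R}^{q+m}$ so that, on each open cell, $f$ is Nash and $\nabla_xf$ vanishes everywhere or nowhere. Do the same for $g$, and discard the cells that are not open.

If $\nabla_xf$ vanishes on a cell, then $f$ depends only on $t$ there. Thus $\operatorname{sign}(f-g)$ is a semialgebraic function of $(t,\theta)$ and is locally constant outside a pure set. The case $\nabla_\theta g=0$ is symmetric. In the remaining case, a point with $f=g$ is a crossing, and the sign is constant near any other point. □

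We now define jumps. When $m,p\ge1$, a **chart** is a pair of Nash diffeomorphisms
$$\alpha:(t,s,u)\mapsto(t,x),\qquad\beta:(t,s',v)\mapsto(t,\theta)$$
between open semialgebraic sets, both preserving $t$. Here $s,s'\in\mathbb{R}$, $u\in\mathbb{R}^{m-1}$, and $v\in\mathbb{R}^{p-1}$. Together they give coordinates $(t,s,u,s',v)$ on an open part of the space of $K$.

The **diagonal** $\Delta$ of the chart is the hypersurface $s=s'$. We also regard it as an open subset of $\mathbb{R}^{q+1}\times\mathbb{R}^{m-1}\times\mathbb{R}^{p-1}$, with shared parameter $(t,s)$. In that space the boundary of $\Delta$ is pure, and so is the intersection of $\Delta$ with any pure set of the original space. A null semialgebraic subset of $\Delta$ has codimension at least 2 in the original space.

On $\Delta$, let $K^+$ and $K^-$ be the limits of $K$ as $s'$ tends to $s$ from above and from below. They exist because $K$ is semialgebraic with finitely many values. The **jump** of $K$ in the chart is the kernel equal to $K^+-K^-$ on $\Delta$ and to 0 elsewhere. It is linear in $K$.

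By (S5), near almost every $z\in\Delta$ the kernel $K$ takes the constant values $K^+(z)$ and $K^-(z)$ on the two sides of $\Delta$. Call such points **regular**. It follows that changing $K$ on a null set changes its jump only on a null set. An **$r$-fold jump** is obtained by taking jumps $r$ times, in any charts. The 0-fold jump is $K$ itself.

For a comparison $h=[f<g]$, let $h'$ be the comparison $[f\circ\alpha(t,s,u)<g\circ\beta(t,s,v)]$, with both functions extended by 0. It agrees with $h$ on $\Delta$.

**Lemma 9.** *Fix a chart.*

*(a) Let $h=[f<g]$ be a comparison. For every $z\in\Delta$ outside a pure set, either $z$ is a crossing of $h'$ near which $f$ and $g$ are continuous, or near $z$ the function $h$ is constant on $\Delta$ and on each side of $\Delta$.*

*(b) If $K$ has degree at most $r\ge0$, its jump has degree at most $r-1$.*

*Proof.* (a) Apply Lemma 8 to both $h$ and $h'$. Suppose that $z$ avoids the two pure sets and is not a crossing of $h'$. Then $\operatorname{sign}(f-g)$ is constant on $\Delta$ near $z$.

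If $z$ is not a crossing of $h$, then $h$ is constant near $z$. If it is, the constant sign is 0. Near $z$, the smooth hypersurface $f=g$ then contains $\Delta$ and hence coincides with it. So $f-g$ has constant sign on each side.

(b) The function $h^\pm-h'$ is constant near a point of the second kind in (a). Near a point of the first kind, almost every point of $\Delta$ has $f\ne g$, and there $h^\pm=h'$ by continuity. Thus $h^\pm-h'$, extended by 0 outside $\Delta$, has a pure wall. It has degree at most 0 by Lemma 7.

Almost everywhere on $\Delta$, the jump of the product (2) equals
$$(a\circ\alpha)(b\circ\beta)\Big(\prod_ih_i^+-\prod_ih_i^-\Big).$$
Write each $h_i^\pm$ as $h_i'$ plus a kernel of degree at most 0 and expand. The two copies of $\prod_ih_i'$ cancel, leaving degree at most $r-1$. □

We say that a kernel simulates $r$-orthants if, for every $M$, equation (1) holds with $K(t,x_a,\theta_b)$ in place of $c_b(x_a)$, for some $t$, $x_a$, $\theta_b$, and $\lambda\neq0$ such that $K$ is constant near each $(t,x_a,\theta_b)$.

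**Lemma 10.** *If some $r$-fold jump of $K$ is not zero almost everywhere, then $K$ simulates $r$-orthants.*

*Proof.* We use induction on $r$. For $r=0$, take a point near which $K$ is a nonzero constant.

For $r\ge1$, some jump $J$ of $K$ simulates $(r-1)$-orthants. Given $M$, let $(t,s)$, $u_a$, and $v_b$ be witnesses. Small perturbations of witnesses are witnesses, so we may assume that every $(t,s,u_a,v_b)$ lying in $\Delta$ is regular for $K$.

The right side of (1) is nonzero for $b=(M,\dots,M)$, and $J$ vanishes outside $\Delta$. Hence every $(t,s,u_a)$ is in the domain of $\alpha$, and some $(t,s,v_{b^*})$ is in the domain of $\beta$. For $1\le i\le M$, $0\le j\le M$, and small $\delta>0$, define
$$(t,x_{i,a}):=\alpha\big(t,s+(i-\tfrac12)\delta,u_a\big),\qquad(t,\theta_{j,b}):=\beta(t,s+j\delta,v_b).$$
If $(t,s,v_b)$ is outside the domain of $\beta$, use $(t,\theta_{j,b}):=\beta(t,s,v_{b^*})$ for all $j$ instead.

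For small $\delta$, each $(t,x_{i,a},\theta_{j,b})$ lies off $\Delta$ and close to a regular point, so $K$ is constant near it. Moreover,
$$K(t,x_{i,a},\theta_{j,b})-K(t,x_{i,a},\theta_{0,b})=[i\le j]\,J(t,s,u_a,v_b).$$
In the exceptional case both sides vanish. Otherwise the identity holds because the first point lies on the side $s<s'$ exactly when $i\le j$, and the second never does. Taking the alternating sum over the other $r-1$ indices yields (1) for $K$, with $-\lambda$ in place of $\lambda$. □

## 6 The Decomposition

We first show that, in the absence of halfplanes, finitely many comparisons account for the wall. The local test in the proof is a form of the rotational curvature used in harmonic analysis [17].

**Lemma 11.** *Let $K(x,\theta)=[x\in c_\theta]$ for a semialgebraic class with $\Theta=\mathbb{R}^p$. Either the class contains the halfplanes, or there are comparisons $h_1,\dots,h_N$ such that $W(K)\setminus\bigcup_iW(h_i)$ is negligible.*

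*Proof.* Partition $W(K)$ into cells. It suffices to treat one cell $H$ of codimension 1. By (S3), the points of $H$ at which the projection to $x$-space or to $\theta$-space is not a submersion form a pure set. If this is all of $H$, we are done.

Otherwise, (S5) provides a point at which both projections are submersions and near which $K$ is constant on each side of $H$. The two constants differ, since $H\subseteq W(K)$. After permuting coordinates and possibly reflecting $x_1$, we may write $x=(x_1,x')$ and assume the following near this point. The cell $H$ is the graph $x_1=\psi(x',\theta)$ of a Nash function on a box, $\psi_{\theta_1}\ne0$ throughout the box, and $K=[x_1<\psi(x',\theta)]$ off $H$. Subscripts on $\psi$ denote derivatives.

*Case 1: some ratio $\psi_{\theta_j}/\psi_{\theta_1}$ has a nonzero derivative in a coordinate $x_i$ of $x'$, at some point $(x'_0,\theta_0)$.*

At this point, the vector $v:=e_j-(\psi_{\theta_j}/\psi_{\theta_1})e_1$ in $\theta$-space satisfies $\psi_v=0$ and $\psi_{x_iv}\ne0$. Rescale it so that $\psi_{x_iv}=1$, and choose $w$ in $\theta$-space with $\psi_w=1$. To a planar point $(y_1,y_2)$ and a line $y_2=\phi_1y_1+\phi_2$, assign respectively
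$$x':=x'_0+\delta y_1e_i,\qquad x_1:=\psi(x',\theta_0)+\delta^2y_2$$
and
$$\theta:=\theta_0+\delta\phi_1v+\delta^2\big(\phi_2-\tfrac12\phi_1^2\,\psi_{vv}(x'_0,\theta_0)\big)w.$$
Taylor's theorem gives
$$\psi(x',\theta)-x_1=\delta^2(\phi_1y_1+\phi_2-y_2)+O(\delta^3).$$
For finitely many points and lines with no incidences, a small $\delta$ makes every such difference nonzero with the correct sign. The class therefore contains the halfplanes.

*Case 2: all the ratios $\psi_{\theta_j}/\psi_{\theta_1}$ are independent of $x'$.*

Fix $x_0'$ and put $g(\theta):=\psi(x'_0,\theta)$. In the local coordinates $(g,\theta_2,\dots,\theta_p)$, the derivative of $\psi$ in $\theta_j$ is $\psi_{\theta_j}-\psi_{\theta_1}g_{\theta_j}/g_{\theta_1}=0$. So locally $\psi(x',\theta)=\chi(x',g(\theta))$, where $\chi$ is Nash with nonzero derivative in its last argument. Solving $x_1=\chi(x',s)$ for $s=f(x)$ shows that $f(x)=g(\theta)$ on a nonempty open part of $H$. Both $f$ and $g$ are nonconstant Nash functions on balls.

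We extend this description to all of $H$. Choose irreducible real polynomials with $F(x,f(x))=0$ and $G(\theta,g(\theta))=0$. The resultant of $F(x,s)$ and $G(\theta,s)$ with respect to $s$ vanishes on a nonempty open part of $H$. Since $H$ is a connected analytic manifold, it vanishes on all of $H$.

List the complex roots of $F(x,\cdot)$ as $f_1(x),f_2(x),\dots$ in lexicographic order, and list those of $G(\theta,\cdot)$ as $g_1(\theta),g_2(\theta),\dots$. Set them to 0 where a leading coefficient vanishes. These are semialgebraic maps to $\mathbb{C}=\mathbb{R}^2$. At every point of $H$ outside a pure set, $f_i(x)=g_j(\theta)$ for some $i$ and $j$.

No $f_i$ equals a constant $\zeta$ on a nonempty open set. Otherwise $F(x,\zeta)$ would vanish identically, and the minimal polynomial of $\zeta$ over $\mathbb{R}$ would divide $F$. By irreducibility, $F$ would depend only on $s$, making $f$ constant.

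Thus, outside a pure set, all the roots are Nash and every $f_i$ has nonzero derivative. At such a point with $f_i=g_j$, the real or the imaginary part of $f_i-g_j$ vanishes with nonzero gradient. The point lies in the wall of $[\operatorname{Re}f_i<\operatorname{Re}g_j]$ or of $[\operatorname{Im}f_i<\operatorname{Im}g_j]$, and there are finitely many of these comparisons. □

Next we remove the comparisons one at a time. The induction is modeled on Varchenko and Gelfand's treatment of piecewise constant functions on a hyperplane arrangement [19].

**Lemma 12.** *Let $r\ge-1$, and let $h_1,\dots,h_N$ be comparisons. Suppose that every $(r+1)$-fold jump of $K$ vanishes almost everywhere and that $W(K)\setminus\bigcup_iW(h_i)$ is negligible. Then $K$ has degree at most $r$, with a representation that uses only $h_1,\dots,h_N$.*

*Proof.* For $r=-1$ the conclusion is the first hypothesis. Otherwise we use induction on $N$, for all $r,q,m,p$ together. The case $N=0$ is Lemma 7. Let $N\ge1$ and $h_N=[f<g]$.

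*Choosing charts.* Split the set where $f$ is Nash and $\nabla_xf\ne0$ according to the first $j$ with $\partial f/\partial x_j\ne0$. Partition each part into cells with $x_j$ as the last coordinate, and keep the open cells. On each, $f$ is strictly monotone in $x_j$, so replacing $x_j$ by $s:=f$ is a Nash change of coordinates. Do the same for $g$, with $s':=g$.

Each pair of cells gives a chart in which $h_N=[s<s']$. The regions of these charts are disjoint open sets. By Lemma 8, every point of $W(h_N)$ outside a pure set lies on the diagonal of one of them. There may be no charts, in which case $W(h_N)$ is pure.

*Representing the jumps.* Let $J$ be the jump of $K$ in one of these charts. We claim that $W(J)\setminus\bigcup_{i<N}W(h_i')$ is pure.

Consider $z\in\Delta$ outside the walls $W(h_i')$ with $i<N$, outside the pure sets of Lemma 9(a), and outside the closed pure part of the negligible set in the hypothesis. Near $z$, each of $h_1,\dots,h_N$ is constant on each side of $\Delta$. The two open half-balls at $z$ therefore meet $W(K)$ in codimension at least 2. By (S4), $K$ is almost everywhere constant on each half-ball, so $J$ is almost everywhere constant near $z$. Since $J$ vanishes outside $\Delta$ and the boundary of $\Delta$ is pure, the claim follows.

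Every $r$-fold jump of $J$ vanishes almost everywhere. By induction, $J$ is almost everywhere a sum $P'$ of products (2), each using at most $r-1$ of $h_1',\dots,h_{N-1}'$. Form a kernel $P$ on the original space by replacing $h_i'$ with $h_i$ and the coefficients $a,b$ with $a\circ\alpha^{-1}$ and $b\circ\beta^{-1}$, extended by 0. Then $P=P'$ on $\Delta$, and $P$ vanishes outside the region of its chart.

*Removing the last comparison.* Summing over the charts, put
$$K_1:=K-h_N\sum P.$$
The subtracted kernel has degree at most $r$. By Lemma 9(b), every $(r+1)$-fold jump of $K_1$ vanishes almost everywhere. The induction will be complete once we show that $W(K_1)\setminus\bigcup_{i<N}W(h_i)$ is negligible.

Take $z\notin\bigcup_{i<N}W(h_i)$. By Lemma 8, after discarding a pure set we may assume that $h_1,\dots,h_{N-1}$ and all the coefficients are constant near $z$. If $z\notin W(h_N)$, then outside a negligible set we have $z\notin W(K)$, and hence $z\notin W(K_1)$.

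If $z\in W(h_N)$, then outside a pure set $z$ lies on one of the diagonals. Discarding a set of codimension at least 2, we may assume that $z$ is regular for $K$ and that $P'(z)=J(z)$. Then $\sum P$ has the constant value $K^+(z)-K^-(z)$ near $z$. Thus $K_1$ equals $K^-(z)$ on both sides of the diagonal, and again $z\notin W(K_1)$. □

*Proof of Theorem 2.* Suppose that $\mathcal{C}$ neither contains the halfplanes nor simulates $(r+1)$-orthants. We show by induction on $\dim\Theta$ that it has order at most $r$. The hypotheses pass to subclasses, and the conclusion is preserved when finitely many classes are merged. By (S2), we may thus assume $\Theta=\mathbb{R}^p$. If $p=0$, there is one concept and the order is 0.

Let $K(x,\theta):=[x\in c_\theta]$. By Lemma 10, all $(r+1)$-fold jumps of $K$ vanish almost everywhere. By Lemmas 11 and 12, $K$ equals a sum of products (2) outside a null semialgebraic set $E$.

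Fix $\theta$. Each comparison becomes a stump on a feature that does not depend on $\theta$. Each $a(x)$ is a fixed integer combination of its level sets, and each $b(\theta)$ comes from a fixed finite set. So $c_\theta$ has the required representation, with one bound $L$, whenever the fibre of $E$ over $\theta$ is null. The remaining parameters form a null semialgebraic subset of $\mathbb{R}^p$, to which the induction hypothesis applies.

Finally, each jump lowers $m$ by one, so there are no $(m+1)$-fold jumps. For $r=m$ the argument therefore needs no assumption about orthants, and the order is at most $m$. □

*Proof of Theorem 1.* Lemma 6 gives the upper bounds in cases 1 and 2. If the order exceeds 0, then Theorem 2 and Lemma 3 show that $\mathcal{C}$ simulates 1-orthants. If the order exceeds 1, they show that it simulates 2-orthants. Lemma 5 now gives both lower bounds.

For the upper bound in case 3, let $d\ge1$ bound $\mathrm{VC}(\mathcal{C}\cup\{\emptyset\})$. On $n\ge d+k$ points, there are at most $(en/d)^{dk}$ tuples of $k$ restricted concepts. Each yields one symmetric difference and at most $(en/(k+1))^{k+1}$ weighted votes. Comparison with $2^n$ gives $n=O(k\log k)$.

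If $\mathcal{C}$ is perturbable, every concept used to shatter a finite set can be replaced by one whose boundary misses the set. Hence $\mathrm{rVC}(\mathcal{H}_k)=\mathrm{VC}(\mathcal{H}_k)$. □

## 7 Discrepancy and Range Counting

Theorem 2 forces gaps in other measures of complexity as well. The **incidence matrix** of $\mathcal{C}$ on $n$ points has the distinct restrictions of the concepts as its rows. The **discrepancy** of a matrix $B$ is $\min_{\xi\in\{-1,1\}^n}\|B\xi\|_\infty$. Its **factorization norm** $\gamma_2(B)$ is the minimum, over factorizations $B=UV$, of the largest Euclidean row norm of $U$ times the largest Euclidean column norm of $V$.

We use the following facts from [14]. The function $\gamma_2$ is a norm and is multiplicative under Kronecker products. The matrix $T_n:=([a\le b])_{b,a\le n}$ has $\gamma_2(T_n)=\Theta(\log n)$. A matrix with $R$ rows has discrepancy $O(\gamma_2\sqrt{\log 2R})$. We also use the fact that halfplanes have discrepancy $\Omega(n^{1/4})$ on suitable $n$-point sets [7]. By taking complements, the same is true of lower halfplanes.

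A **counting scheme** with space $\sigma$ and cost $\kappa$ is a set of $\sigma$ vectors in $\mathbb{R}^n$ such that each row of the incidence matrix is a linear combination of at most $\kappa$ of them. It lets one recover the total weight of the points in any concept from $\kappa$ of $\sigma$ stored sums.

**Corollary 13.** *Let $\mathcal{C}$ be a perturbable semialgebraic class over $\mathbb{R}^m$, of order $r$ over $\mathbb{Z}$.*

1. *If $r=\infty$, its worst-case discrepancy on $n$ points is $\Omega(n^{1/4})$. Otherwise $r\le m$ and the discrepancy is $O(\log^{r+1/2}n)$. For $1\le r<\infty$, the worst-case factorization norm is $\Theta(\log^rn)$.*
2. *If $r\le1$, every $n$-point set has a counting scheme with space $O(n)$ and cost $O(1)$. Otherwise, for infinitely many $n$, some $n$-point set requires cost $\Omega(\log n/\log(2\sigma/n))$ for every space $\sigma\ge n$.*

*Proof.* By perturbability, we can represent each row by a concept whose boundary misses the points. We can then move the points off the exceptional null sets without changing the matrix. So we may assume that the representations by terms hold exactly.

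If $r=\infty$, then $\mathcal{C}$ contains the halfplanes by Theorem 2, which gives the discrepancy lower bound.

Suppose that $r<\infty$. Group the terms by their position in the sum, their set $A_j$, and their features. This writes the incidence matrix as a sum of boundedly many matrices, each obtained from $T_n^{\otimes r}$ by selecting, repeating, negating, or zeroing rows and columns. Hence $\gamma_2=O(\log^rn)$. There are polynomially many rows, so the discrepancy bound follows.

This bound excludes the halfplanes. Theorem 2 then gives $r\le m$ and, if $r\geq1$, shows that $\mathcal{C}$ simulates $r$-orthants. Equation (1) yields $\gamma_2\ge2^{-r}\gamma_2(T_M)^r$ on $M^r$ points, proving part 1.

If $r\le1$, the at most $L^2(n+1)$ restrictions of the terms form a scheme of cost $L$. Otherwise, the proof of Lemma 5 gives $n=\ell2^{\ell-1}$ points on which every vector in $\{0,1\}^n$ is a linear combination of $k=8\cdot2^\ell$ rows. It is then a combination of at most $w:=k\kappa$ stored vectors. A subspace of dimension at most $w$ contains at most $2^w$ vectors of $\{0,1\}^n$. So either $w>n$ or $2^n\le(2e\sigma/w)^w$. In both cases $n/w=O(\log(2\sigma/n))$. Since $n/k=\Omega(\log n)$, part 2 follows. □

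For quadrants, lower bounds of the kind in part 2 are known even in the cell-probe model [16], and the factorization norm of orthants was determined in [14]. What the corollary adds is that these examples, together with halfplanes, govern every perturbable semialgebraic class.

## 8 Discussion

The distinction between the two VC dimensions cannot be dropped from Theorem 1. The class of singletons has order 0, yet its $k$-fold symmetric differences shatter $k$ points. For classes made of null sets, such as families of curves, the ordinary VC dimension is a question about incidences, and we do not classify it.

Complements cannot be dropped from the majority votes either. A majority of $k$ quadrants $\{x\le b\}$ is closed downward, so any set shattered by such majorities is an antichain. On an antichain, quadrants are intervals, and a majority of $k$ intervals is a union of at most $k$ intervals. The dimension is therefore at most $2k$, while allowing complements raises it to $\Theta(k\log k)$.

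Unions follow a different rule. Unions of $k$ halfplanes have VC dimension $2k+1$ [4], although halfplanes lie in case 3 of Theorem 1. Our results do not determine which semialgebraic classes attain $k\log k$ for unions.

Basit *et al.* [1] separate linear from nonlinear o-minimal structures by the incidence bounds that hold for all of their definable relations. Theorem 2 draws a comparable line for a single relation, using only its own concepts and their signed sums. The resultant in Lemma 11 is an obstacle to extending the proof to classes defined with exponentials. It would also be interesting to know whether $\mathrm{rVC}(\mathcal{C}^k_\oplus)/(k\log k)$ converges for every semialgebraic class, and whether the limit can be read from the walls.

## References

[1] Abdul Basit, Artem Chernikov, Sergei Starchenko, Terence Tao, and Chieu-Minh Tran. Zarankiewicz's problem for semilinear hypergraphs. *Forum of Mathematics, Sigma*, 9:e59, 2021.

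[2] Eric B. Baum and David Haussler. What size net gives valid generalization? *Neural Computation*, 1(1):151–160, 1989.

[3] Dmitriy Bilyk and Naomi Feldheim. The two-dimensional small ball inequality and binary nets. *Journal of Fourier Analysis and Applications*, 23:817–833, 2017.

[4] Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM*, 36(4):929–965, 1989.

[5] Jacek Bochnak, Michel Coste, and Marie-Françoise Roy. *Real Algebraic Geometry*. Springer, 1998.

[6] Stijn Cambie, António Girão, and Ross J. Kang. VC dimension and a union theorem for set systems. *Electronic Journal of Combinatorics*, 26(3), 2019.

[7] Bernard Chazelle, Jiří Matoušek, and Micha Sharir. An elementary approach to lower bounds in geometric discrepancy. *Discrete & Computational Geometry*, 13:363–381, 1995.

[8] Mónika Csikós, Nabil H. Mustafa, and Andrey Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *Journal of Machine Learning Research*, 20:1–8, 2019.

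[9] Lou van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[10] Zeev Dvir and Shay Moran. A Sauer-Shelah-Perles lemma for sumsets. *Electronic Journal of Combinatorics*, 25(4), 2018.

[11] David Eisenstat. k-fold unions of low-dimensional concept classes. *Information Processing Letters*, 109(23–24):1232–1234, 2009.

[12] David Eisenstat and Dana Angluin. The VC dimension of k-fold union. *Information Processing Letters*, 101(5):181–184, 2007.

[13] Wolfgang Maass. Neural nets with superlinear VC-dimension. *Neural Computation*, 6(5):877–884, 1994.

[14] Jiří Matoušek, Aleksandar Nikolov, and Kunal Talwar. Factorization norms and hereditary discrepancy. *International Mathematics Research Notices*, 2020(3):751–780, 2020.

[15] János Pach and Gábor Tardos. Tight lower bounds for the size of epsilon-nets. *Journal of the American Mathematical Society*, 26(3):645–658, 2013.

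[16] Mihai Pătraşcu. Unifying the landscape of cell-probe lower bounds. *SIAM Journal on Computing*, 40(3):827–847, 2011.

[17] D. H. Phong and Elias M. Stein. Hilbert integrals, singular integrals, and Radon transforms I. *Acta Mathematica*, 157:99–157, 1986.

[18] Akito Sakurai. Tighter bounds of the VC-dimension of three-layer networks. In *Proceedings of the World Congress on Neural Networks*, 1993.

[19] Alexander N. Varchenko and Israel M. Gelfand. Heaviside functions of a configuration of hyperplanes. *Functional Analysis and Its Applications*, 21(4):255–270, 1987.
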